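\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,paralist}

\newcommand{\R}{\mathbb{R}}
\newcommand{\abs}[1]{|#1|}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\av}{av}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Physarum Dynamics with General Responses and Sensing Lags:\\ Convergence and a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Physarum model, the edges of an electrical network grow or shrink according to their pressure gradients. We give every edge its own continuous, strictly increasing response $h_e$ with $h_e(1)=0$, and its own sensing lag $T_e\ge0$:
\[ \dot x_e=x_e\,h_e(\sigma_e),\qquad T_e\,\dot\sigma_e=(\abs{q_e}/x_e)^k-\sigma_e . \]
Let $k=2$ and $T_e(\sup h_e-\inf h_e)\le1$ for all $e$. We show that every positive trajectory approaches the set of optimal solutions of the weighted basis pursuit problem, also with several commodities, and that the potentials converge to an explicitly described dual optimum. Without lags the condition is void, which gives Bonifaci's conjecture on general response functions for all networks. For non-degenerate right-hand sides, the weaker condition $T_e\sup h_e\le1$ suffices.

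The latter threshold is exact, and the constant $1$ is best possible in both conditions. Any edge with $T\sup h>1$ is the bridge of a Wheatstone network that has a non-constant periodic solution, although its other four edges satisfy both conditions. For $k\ne2$ there is no positive threshold: the same happens for any edge with $T>0$ and $h'(1)>0$.
\end{abstract}

\section{Introduction}

The slime mold Physarum polycephalum finds short connections between food sources without central control~\cite{NYT}. The standard explanation is an electrical network whose edges adapt to the current they carry~\cite{TKN}. Living tubes are neither identical nor linear, and Karrenbauer, Kolev, and Mehlhorn~\cite{KKM} studied how much of the computation survives when every edge follows its own law. Living tubes also react late~\cite{MZBBA}. We study edges that differ both in the shape of their response and in their lag.

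Let $A\in\R^{n\times m}$ have rank $n$, let $c\in\R^m_{>0}$, and let $0\ne b\in\R^{n\times d}$. The columns $A_e$ of $A$ are indexed by \emph{edges}. We consider the problem
\begin{equation}\label{LP}
\text{minimize } c^Tx\quad\text{subject to } Af=b\text{ and }\abs{f_e}\le x_e\text{ for all }e,
\end{equation}
where $f_e$ is row $e$ of $f\in\R^{m\times d}$ and $\abs{\cdot}$ is the Euclidean norm. For $d=1$ this is \emph{weighted basis pursuit}, which includes the shortest path problem. For $d>1$ it is the multi-commodity problem of~\cite{Multi}. With $\ip{\cdot}{\cdot}$ denoting the entrywise inner product, the dual is
\begin{equation}\label{dual}
\text{maximize }\ip bp\quad\text{subject to }\lambda_e(p):=\abs{A_e^Tp}/c_e\le1\text{ for all }e.
\end{equation}
For a subspace $U$ of $\R^n$, we write $b\subset U$ if all columns of $b$ lie in $U$. We call $b$ \emph{non-degenerate} if $b\not\subset U$ whenever $U$ is spanned by fewer than $n$ columns of $A$. Generic right-hand sides are non-degenerate. Those of shortest path problems usually are not.

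A vector $x>0$ of capacities determines potentials $p\in\R^{n\times d}$ and the minimum energy solution $q$ of $Aq=b$ by
\begin{equation}\label{Kirchhoff}
\sum_e\frac{x_e}{c_e}A_eA_e^Tp=b,\qquad q_e=\frac{x_e}{c_e}A_e^Tp .
\end{equation}
The \emph{pressure gradient} on $e$ is $\lambda_e=\lambda_e(p)=\abs{q_e}/x_e$. Bonifaci~\cite{Bon} proposed the dynamics
\begin{equation}\label{BD}
\dot x_e=x_e\,(g_e(\lambda_e)-1)
\end{equation}
with strictly increasing $g_e\ge0$ and $g_e(1)=1$. He proved that it finds the shortest of a set of parallel edges, and conjectured that it finds the shortest path in every network. The following is known.

\begin{theorem}[\cite{KKM}]\label{old}
Let $d=1$, let the data be integral, and let the basic feasible solutions have distinct costs. If the $g_e$ are differentiable and $g_e(y)\ge1+\alpha(y-1)$ for some $\alpha>0$ and all $e$ and $y$, then every positive solution of~\eqref{BD} converges to the optimum of~\eqref{LP}.
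\end{theorem}

The linear lower bound excludes every saturating response, and \cite{KKM} asks whether it can be relaxed. We remove it, as a special case of a result on the \emph{dynamics with lags}
\begin{equation}\label{LD}
\dot x_e=x_e\,h_e(\sigma_e),\qquad T_e\,\dot\sigma_e=\lambda_e^k-\sigma_e .
\end{equation}
Here $k>0$, the \emph{lag} $T_e$ is non-negative, and the \emph{response} $h_e:[0,\infty)\to\R$ is continuous and strictly increasing with $h_e(1)=0$. Thus an edge reacts to a running average of $\lambda_e^k$. For $T_e=0$, the second equation reads $\sigma_e=\lambda_e^k$. Zero lags and $h_e(\sigma)=g_e(\sigma^{1/k})-1$ give~\eqref{BD}. Constant reactivities in the sense of~\cite{KKM} are positive factors in front of the $h_e$.

We write $h_e(\infty)=\sup h_e$ and use two conditions. Edges with $T_e=0$ satisfy both by convention.
\begin{align}
T_e\,h_e(\infty)&\le1\quad\text{for all }e,\tag{W}\label{W}\\
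T_e\,(h_e(\infty)-h_e(0))&\le1\quad\text{for all }e.\tag{S}\label{S}
\end{align}
The weak condition~\eqref{W} says that an edge forgets at least as fast as it can grow. The strong condition~\eqref{S} implies it. Our main result is the following.

\begin{theorem}\label{main}
Let $k=2$, assume~\eqref{W}, and consider any maximal solution of~\eqref{LD} with $x(0)>0$ and $\sigma(0)\ge0$. Then:
\begin{compactenum}[(a)]
\item The solution is defined on $[0,\infty)$, $x(t)>0$ for all $t$, and $x$, $\sigma$, and $p$ are bounded.
\item The function
\begin{equation}\label{Lyap}
L=\ip bp+\sum_ec_ex_e\Bigl(1+T_e\int_1^{\sigma_e}h_e(s)\,ds\Bigr)
\end{equation}
is non-increasing, and $\abs{q_e}-x_e\to0$ for all $e$.
\item If, in addition, \eqref{S} holds or $b$ is non-degenerate, then $p(t)$ converges to an optimal solution $p^*$ of~\eqref{dual}, and every limit point of $(q(t),x(t))$ is an optimal solution of~\eqref{LP}. In particular, $(q(t),x(t))$ converges if that optimum is unique.
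\item Let $\rho_e(p)=h_e(\lambda_e(p)^2)$. Under the assumption of (c), $t^{-1}\ln x_e(t)\to\rho_e(p^*)$ for all $e$. Moreover, $p^*$ is the unique optimal solution of~\eqref{dual} for which $(\rho_e(p))_e$, sorted in decreasing order, is lexicographically smallest. Hence it depends neither on the starting point nor on the lags.
\end{compactenum}
\end{theorem}

Without lags, all four parts hold for every instance and all continuous, strictly increasing responses. This includes Bonifaci's conjecture. With lags, both the exponent $2$ and the threshold~\eqref{W} are forced.

\begin{theorem}\label{sharp}
Let $h$ be a response, and let $T>0$ and $\zeta>0$. Assume that
\begin{compactenum}[(i)]
\item $k=2$ and $T\,h(\infty)>1$, or
\item $k\ne2$, and $h'(1)$ exists and is positive.
\end{compactenum}
Give the bridge of the Wheatstone graph response $h$ and lag $T$. Then there are positive real edge lengths, and responses and lags with $T_e(h_e(\infty)-h_e(0))\le\zeta$ for the other four edges, such that the dynamics~\eqref{LD} for the shortest path problem has a positive periodic solution with non-constant $x$. On this solution, $\abs{q_e}-x_e\not\to0$ for the bridge $e$. The same holds for suitable non-degenerate $b$ arbitrarily close to the unit source-sink demand.
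\end{theorem}

So for non-degenerate $b$, condition~\eqref{W} is exact edge by edge. Taking $Th(\infty)$ slightly above $1$ and $Th(0)$ slightly below $0$ shows that the constant in~\eqref{S} cannot be increased either, even for shortest paths. We do not claim that the periodic solutions are stable.

The hard part of Theorem~\ref{main} is (c). The function $L$ does not see edges whose capacities tend to zero. Yet these edges determine the potentials away from the current path, and if the potentials kept oscillating, all edges of a shortcut could shrink on average. We order the edges into $n$ levels by capacity. For each level and each real $r$, we build an analogue of $L$ in a frame that grows like $e^{rt}$. For all but finitely many $r$, its sign at integer times is eventually constant. Since $\R$ is connected, there is an $r$ for which the normalized function tends to zero, and this forces the level to settle down at rate $r$.

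Section~\ref{Background} discusses earlier work. Sections~\ref{Proof} and~\ref{Oscillations} prove Theorems~\ref{main} and~\ref{sharp}, and Section~\ref{Open} lists open problems.

\section{Background}\label{Background}

\subsection{Shortest Paths and Minimum Risk Paths}

Tero, Kobayashi, and Nakagaki~\cite{TKN} modeled the maze experiment of~\cite{NYT} by $\dot x_e=\abs{q_e}-x_e$. Convergence was proved in~\cite{BMV} for shortest paths and in~\cite{BBKKM,FCP} for basis pursuit. Experiments under uneven light~\cite{Risk} lead to edge-dependent reactivities, which are treated in~\cite{KKM}.

Limit potentials and decay rates for the linear dynamics on graphs were described in~\cite[Section 7]{BMV}, under the assumption that the flow directions stabilize. Ito et al.~\cite{IJNT} studied limit potentials for the directed linear dynamics. Theorem~\ref{main}(d) is a result of the same kind and needs no stabilization hypothesis.

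\subsection{General Responses and Several Commodities}

For zero lags, \eqref{Lyap} is the function of Facca, Daneri, Cardin, and Putti~\cite{FDCP}. That it decreases along~\eqref{BD} was observed in~\cite{KKM}.

Apart from Theorem~\ref{old}, the closest earlier result is~\cite[Theorem 2]{Multi}. It states convergence to the optimum for general responses and several commodities, without lags, provided that the fixed points are finite in number and have distinct values of $L$. The argument there uses the potential of the limiting capacity vector. That potential is determined by the limit only if the edges of positive capacity span $\R^n$, which fails for a path that misses a node. We prove the convergence of $p(t)$ also in this case, and we assume nothing about the fixed points.

\subsection{Lags}

Marbach et al.~\cite{MZBBA} observed that the veins of Physarum follow changes in shear with a delay, and modeled the delay by a first-order filter. The second equation in~\eqref{LD} is such a filter, applied to a power of Bonifaci's control variable. For $k=2$, an edge averages the energy $c_e\abs{q_e}^2/x_e$ that it dissipates, divided by its cost $c_ex_e$.

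The additional terms in~\eqref{Lyap} are storage functions in the sense of Willems~\cite{Wil}. The sign of a loop integral, which drives Section~\ref{Oscillations}, is also central to Angeli's theory of counterclockwise systems~\cite{Ang}.

\section{The Proof of Theorem~\ref{main}}\label{Proof}

Throughout this section, $k=2$ and~\eqref{W} holds.

\subsection{Preliminaries}

By~\eqref{Kirchhoff}, the energy is
\[ E=\ip bp=\sum_e\frac{c_e}{x_e}\abs{q_e}^2=\sum_ec_ex_e\lambda_e^2 . \]
For $x>0$, we define the \emph{greedy basis} $e_1,\dots,e_n$. Let $U_0=\{0\}$. For $j=1,\dots,n$, let
\[ F_j=\{e: A_e\notin U_{j-1}\}, \]
let $e_j$ be an edge of largest capacity in $F_j$, with ties broken by index, and let $U_j=U_{j-1}+\R A_{e_j}$. We write $\Pi_j$ for the orthogonal projection onto $U_j$. Every set of $j$ edges with independent columns meets $F_j$. Therefore
\begin{equation}\label{maxmin}
x_{e_j}=\max_B\ \min_{e\in B}x_e,
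\end{equation}
where $B$ ranges over these sets. Part (i) of the next lemma is a known bound for weighted least squares~\cite{Ste,Todd}. We include a proof.

\begin{lemma}\label{bounds}
There is a constant $C$, depending only on $A$, $b$, and $c$, such that for all $x>0$:
\begin{compactenum}[(i)]
\item If $\sum_e(x_e/c_e)A_e(A_e^Tz-u_e)=0$, then $\norm z\le C\norm u$.
\item If $b\not\subset U_{j-1}$, then $x_{e_j}\ge1/(CE)$.
\item $\norm p\le CE$.
\end{compactenum}
\end{lemma}

\begin{proof}
There are finitely many ordered bases, so constants may depend on the greedy basis.

(i) The matrix $z$ minimizes $\sum_e(x_e/c_e)\abs{A_e^Tz-u_e}^2$. Define $z'$ by $A_{e_i}^Tz'=A_{e_i}^Tz$ for $i<j$ and $A_{e_i}^Tz'=0$ for $i\ge j$. The terms with $e\notin F_j$ are the same for $z$ and $z'$. Hence
\[ \frac{x_{e_j}}{c_{e_j}}\abs{A_{e_j}^Tz-u_{e_j}}^2\le\sum_{e\in F_j}\frac{x_e}{c_e}\abs{A_e^Tz'-u_e}^2\le O(x_{e_j})\Bigl(\norm u+\sum_{i<j}\abs{A_{e_i}^Tz}\Bigr)^2 . \]
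Induction on $j$ gives $\abs{A_{e_j}^Tz}=O(\norm u)$ for all $j$.

(ii) Let $f$ be the solution of $Af=b$ that is supported on the greedy basis. Expanding $Aq=b$ in this basis expresses $f_{e_i}$ as a fixed linear combination of the $q_e$ with $e\in F_i$. These satisfy $\abs{q_e}^2\le x_{e_i}E/c_e$. So $f_{e_i}\ne0$ implies $1/x_{e_i}=O(E)$. If $b\not\subset U_{j-1}$, then $f_{e_i}\ne0$ for some $i\ge j$, and $x_{e_j}\ge x_{e_i}$.

(iii) Apply (i) to $z=p$ and $u_e=c_ef_e/x_e$. We have just seen that $\norm u=O(E)$.
\end{proof}

\subsection{The Lyapunov Function and Existence}

The state consists of $x$ and the $\sigma_e$ with $T_e>0$. Local solutions exist by Peano's theorem, and $\sigma\ge0$ is preserved. We do not need uniqueness. Differentiating~\eqref{Kirchhoff} gives
\begin{equation}\label{pdot}
\sum_e\frac{x_e}{c_e}A_e\bigl(A_e^T\dot p+h_e(\sigma_e)A_e^Tp\bigr)=0 .
\end{equation}
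Taking the inner product with $p$ yields $\dot E=-\sum_ec_ex_eh_e(\sigma_e)\lambda_e^2$. The time derivative of $T_e\int_1^{\sigma_e}h_e$ is $h_e(\sigma_e)(\lambda_e^2-\sigma_e)$, also when $T_e=0$. Consequently,
\begin{equation}\label{Ldot}
\dot L=-\sum_ec_ex_e\,h_e(\sigma_e)\int_1^{\sigma_e}\bigl(1-T_eh_e(s)\bigr)\,ds .
\end{equation}
The integrand is positive by~\eqref{W} and strict monotonicity. So every summand is non-negative, and it vanishes only for $\sigma_e=1$.

Since $\int_1^\sigma h_e\ge0$, we obtain $E+c^Tx\le L\le L(0)$. Thus $x$ is bounded, and so is $p$ by Lemma~\ref{bounds}(iii). Hence there is an $M>1$ with $\lambda_e^2,\sigma_e\in[0,M]$ at all times. Then $\dot x_e/x_e$ is bounded, so no capacity reaches zero in finite time. This proves (a).

By~\eqref{pdot} and Lemma~\ref{bounds}(i), $\dot p$ is bounded. So $p$, $\sigma$, $x$, and $\ln x$ are Lipschitz on $[0,\infty)$. By~\eqref{maxmin}, $\ln x_{e_j}$ is Lipschitz as well, although the edge $e_j$ changes with time.

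We use Barbalat's lemma: if a function has a finite limit at infinity and a uniformly continuous derivative, then the derivative tends to zero. Applied to $L$, it shows that every summand in~\eqref{Ldot} tends to zero, and hence $x_e(\sigma_e-1)\to0$. Applied to $x_e(\sigma_e-1)$ when $T_e>0$, it gives $x_e(\lambda_e^2-\sigma_e)\to0$. Altogether,
\begin{equation}\label{top}
x_e\bigl(\abs{h_e(\sigma_e)}+\abs{\lambda_e^2-\sigma_e}+\abs{\lambda_e-1}\bigr)\to0\qquad\text{for all }e.
\end{equation}
Since $\abs{q_e}=x_e\lambda_e$, this proves (b).

\subsection{Steady Levels}

For $1\le j\le n$, \emph{level $j$} at time $t$ is the set $F_j$ with the weights
\[ \pi_e=c_ex_e/Z_j,\qquad\text{where } Z_j=\sum_{e\in F_j}c_ex_e . \]
The ratio $Z_j/x_{e_j}$ lies between two positive constants. The \emph{defect} of level $j$ at rate $r\in\R$ is
\[ \delta_j(t,r)=\sum_{e\in F_j}\pi_e\bigl(\abs{h_e(\sigma_e)-r}+\abs{\lambda_e^2-\sigma_e}\bigr). \]
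We prove the following statement by induction on $j$. The statement $(H_0)$ is void, and $\Pi_0=0$.
\begin{quote}
$(H_j)$\quad There is an $r_j$ with $\delta_j(t,r_j)\to0$, and $\Pi_jp$ has only finitely many limit points as $t\to\infty$.
\end{quote}
Call $(r,u)$ a \emph{critical pair} of level $j$, and $r$ a \emph{critical rate}, if $\delta_j(t_i,r)\to0$ and $(\Pi_jp)(t_i)\to u$ for some sequence $t_i\to\infty$. We will use that, for Euclidean vectors,
\begin{equation}\label{ball}
\abs v\le\abs{v'}\quad\text{implies}\quad\ip{v'}{v'-v}\ge\tfrac12\abs{v'-v}^2 .
\end{equation}

\begin{lemma}\label{finite}
Assume $(H_{j-1})$. Then level $j$ has only finitely many critical pairs.
\end{lemma}

\begin{proof}
Given a critical pair, pass to a subsequence along which the greedy basis is fixed and $x$, $\pi$, $p$ converge to $\bar x$, $\bar\pi$, $\bar p$. We assign one of finitely many types to such a limit and show that the type determines $(r,\Pi_j\bar p)$.

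\emph{Case 1: $b\not\subset U_{j-1}$.} The type is the greedy basis together with $S=\supp\bar x$. By Lemma~\ref{bounds}(ii), $S$ contains $e_1,\dots,e_j$. By~\eqref{top}, $r=0$ and $\lambda_e(\bar p)=1$ on $S$. Take two limits of the same type, named so that $\ip b{\bar p'}\le\ip b{\bar p}$. The limit of~\eqref{Kirchhoff} gives
\[ 0\ge\ip b{\bar p'-\bar p}=\sum_{e\in S}\frac{\bar x'_e}{c_e}\ip{A_e^T\bar p'}{A_e^T(\bar p'-\bar p)} . \]
By~\eqref{ball}, $A_e^T\bar p'=A_e^T\bar p$ on $S$. Hence $\Pi_j\bar p'=\Pi_j\bar p$.

\emph{Case 2: $b\subset U_{j-1}$.} The type is the greedy basis together with $S=\supp\bar\pi$ and $\Pi_{j-1}\bar p$. There are finitely many types by $(H_{j-1})$. We have $e_j\in S$ and $h_e(\lambda_e(\bar p)^2)=r$ on $S$. Moreover,
\begin{equation}\label{J}
J:=\sum_{e\in F_j}A_eq_e=b-\sum_{e\notin F_j}A_eq_e\subset U_{j-1}.
\end{equation}
Take two limits of the same type with rates $r\le r'$. Then $\lambda_e(\bar p)\le\lambda_e(\bar p')$ on $S$, and the columns of $\bar p'-\bar p$ are orthogonal to $U_{j-1}$. Dividing~\eqref{J} by $Z_j$ and passing to the primed limit, we get
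\[ 0=\sum_{e\in S}\frac{\bar\pi'_e}{c_e^2}\ip{A_e^T\bar p'}{A_e^T(\bar p'-\bar p)} . \]
By~\eqref{ball}, $A_e^T\bar p'=A_e^T\bar p$ on $S$. Hence $r'=r$ and $\Pi_j\bar p'=\Pi_j\bar p$.
\end{proof}

By this lemma, the second half of $(H_j)$ follows from the first half and $(H_{j-1})$. If $b$ is non-degenerate, every $Z_j$ is bounded away from zero by Lemma~\ref{bounds}(ii). Then $\delta_j(t,0)\to0$ by~\eqref{top}, and all $(H_j)$ hold. The next subsection treats general $b$.

\subsection{A Lyapunov Function for Every Rate}

In this subsection we assume~\eqref{S}.

\begin{lemma}\label{storage}
For every edge $e$, there is a continuous function $\kappa_e:[0,M]\times\R\to\R$ such that
\begin{compactenum}[(i)]
\item $\partial_\sigma\kappa_e(\sigma,r)=T_e(h_e(\sigma)-r)$;
\item $\sigma-\kappa_e(\sigma,r)$ and $h_e(\sigma)-r$ have the same sign (negative, zero, or positive);
\item $\kappa_e(\sigma,r)\to\pm\infty$ uniformly in $\sigma$ as $r\to\pm\infty$.
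\end{compactenum}
\end{lemma}

\begin{proof}
We drop the index $e$. Let $\hat r$ be the point of $[h(0),h(M)]$ closest to $r$, and let $\theta=h^{-1}(\hat r)$. Define $\kappa$ by
\[ \sigma-\kappa(\sigma,r)=\int_\theta^\sigma\bigl(1-T(h(s)-\hat r)\bigr)\,ds+(\hat r-r)\bigl(1+T(M-\sigma)\bigr). \]
Properties (i) and (iii) are immediate. The integrand is positive by~\eqref{S}. If $r=\hat r$, the right side therefore has the sign of $\sigma-\theta$. If $r<\hat r$, then $\theta=0$, the right side is positive, and $h(\sigma)>r$. If $r>\hat r$, then $\theta=M$, the right side is negative, and $h(\sigma)<r$.
\end{proof}

Fix $j$, assume $(H_{j-1})$, and define
\[ \psi(t,r)=\sum_{e\in F_j}\pi_e\bigl(\lambda_e^2-\kappa_e(\sigma_e,r)\bigr). \]
The next lemma says that, at late times, $\psi(\cdot,r)$ can pass from non-negative to non-positive values only while the level is almost steady at rate $r$.

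\begin{lemma}\label{crossing}
Let $r\in\R$ and $t_i\to\infty$, and assume
\[ \liminf_i\psi(t_i,r)\ge0\ge\limsup_i\psi(t_i+1,r). \]
Then $\delta_j(t,r)\to0$ uniformly on the windows $[t_i,t_i+1]$.
\end{lemma}

\begin{proof}
It suffices to prove the conclusion along a subsequence of any given subsequence. So we may assume that all windows fall under the same one of three cases.

\emph{Case 1: $b\not\subset U_{j-1}$ at some time in each window.} By Lemma~\ref{bounds}(ii), and since $\ln x_{e_j}$ is Lipschitz, $Z_j$ is bounded away from zero on the windows. By~\eqref{top}, $\delta_j(t,r')\to0$ uniformly on the windows for $r'=0$.

\emph{Case 2: $U_{j-1}$ changes within each window.} Then $j\ge2$. Suppose that $x_{e_{j-1}}>x_{e_j}$ at some time, and choose $\tau$ strictly between these values and different from all capacities. At all nearby times, $U_{j-1}$ is the span of the columns with $x_e>\tau$. So it is locally constant. It follows that each window contains a time with $x_{e_{j-1}}=x_{e_j}$, and hence $Z_{j-1}/Z_j$ is bounded on the windows. Since $F_j\subseteq F_{j-1}$, we have $\delta_j\le(Z_{j-1}/Z_j)\,\delta_{j-1}$. Thus $\delta_j(t,r')\to0$ uniformly on the windows for $r'=r_{j-1}$.

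In both cases it remains to show $r=r'$. Every limit point of $\psi(t_i,r)$ or of $\psi(t_i+1,r)$ is a convex combination of numbers $\bar\sigma_e-\kappa_e(\bar\sigma_e,r)$ with $h_e(\bar\sigma_e)=r'$. By Lemma~\ref{storage}(ii), it has the sign of $r'-r$. The hypothesis forces $r=r'$.

\emph{Case 3: $U_{j-1}$ is one fixed subspace on all windows, and $b\subset U_{j-1}$.} Now $F_j$ is fixed, and $\ln Z_j$ is uniformly Lipschitz on the windows. Let $\Psi=Z_j\,\psi(\cdot,r)$. We have
\[ \frac d{dt}\bigl(c_ex_e\lambda_e^2\bigr)=h_e(\sigma_e)\,c_ex_e\lambda_e^2+2\ip{A_eq_e}{\dot p},\qquad
\frac d{dt}\kappa_e(\sigma_e,r)=(h_e(\sigma_e)-r)(\lambda_e^2-\sigma_e). \]
With $J$ as in~\eqref{J}, this gives
\begin{equation}\label{Psidot}
\dot\Psi-r\Psi=\sum_{e\in F_j}c_ex_e\Delta_e(\sigma_e)+2\ip J{\dot p},\qquad
\Delta_e(\sigma)=(h_e(\sigma)-r)(\sigma-\kappa_e(\sigma,r)).
\end{equation}
By Lemma~\ref{storage}(ii), $\Delta_e(\sigma)\ge0$, with equality only if $h_e(\sigma)=r$.

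We show that the term with $J$ is negligible. The function $\Pi_{j-1}p$ is continuous on each window, and by $(H_{j-1})$ it stays within $o(1)$ of a finite set. So $z(t)=\Pi_{j-1}(p(t)-p(t_i))$ is $o(1)$, uniformly on the $i$-th window. By~\eqref{J}, $\ip J{\dot p}=\ip J{\dot z}$. Since $p$, $\dot p$, and $\dot x_e/x_e$ are bounded, $J$ and $\dot J$ are $O(Z_j(t_i))$ on the window. Integration by parts yields
\[ \int_{t_i}^{t_i+1}e^{-r(t-t_i)}\ip J{\dot p}\,dt=o(Z_j(t_i)). \]
Now multiply~\eqref{Psidot} by $e^{-r(t-t_i)}$ and integrate over the window. The left side becomes $e^{-r}\Psi(t_i+1)-\Psi(t_i)$, which is at most $o(Z_j(t_i))$ by hypothesis. Therefore
\[ \int_{t_i}^{t_i+1}\sum_{e\in F_j}\pi_e\Delta_e(\sigma_e)\,dt\to0 . \]

By the Arzel\`a--Ascoli theorem, we may assume that $\pi$, $\sigma$, and $\lambda$, shifted to $[0,1]$, converge uniformly to $\bar\pi$, $\bar\sigma$, and $\bar\lambda$. Since $\ln\pi_e$ is uniformly Lipschitz, $\bar\pi_e$ is either identically zero or everywhere positive. In the second case $h_e(\bar\sigma_e)\equiv r$, so $\bar\sigma_e$ is constant. The integrated form of $T_e\dot\sigma_e=\lambda_e^2-\sigma_e$ then gives $\bar\lambda_e^2\equiv\bar\sigma_e$. Hence the defect tends to zero uniformly.
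\end{proof}

\begin{lemma}\label{step}
Under~\eqref{S}, $(H_{j-1})$ implies $(H_j)$.
\end{lemma}

\begin{proof}
With $i$ running through the positive integers, let
\[ R_+=\{r:\liminf_i\psi(i,r)\ge0\},\qquad R_-=\{r:\limsup_i\psi(i,r)\le0\}. \]
The functions $\psi(i,\cdot)$ are equicontinuous, so both sets are closed. Both are non-empty by Lemma~\ref{storage}(iii).

Let $r$ not be a critical rate. By Lemma~\ref{crossing}, only finitely many $i$ satisfy $\psi(i,r)\ge0\ge\psi(i+1,r)$. So the sign of $\psi(i,r)$ is eventually constant, and $r\in R_+\cup R_-$. By Lemma~\ref{finite}, the closed set $R_+\cup R_-$ misses at most finitely many points, and hence it equals $\R$.

Since $\R$ is connected, there is an $r_j\in R_+\cap R_-$. Then $\psi(i,r_j)\to0$, and Lemma~\ref{crossing} with $t_i=i$ gives $\delta_j(t,r_j)\to0$. Lemma~\ref{finite} supplies the second half of $(H_j)$.
\end{proof}

\subsection{Convergence}

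Under either assumption of (c), we have proved $(H_n)$. As $\Pi_n$ is the identity, the bounded continuous curve $p(t)$ has finitely many limit points. So it converges to some $p^*$. Then $\sigma_e\to\lambda_e(p^*)^2$, and therefore
\begin{equation}\label{rates}
t^{-1}\ln x_e(t)\to\rho_e(p^*).
\end{equation}
Since $x$ is bounded, $\rho_e(p^*)\le0$. This means $\lambda_e(p^*)\le1$, so $p^*$ is feasible for~\eqref{dual}.

Let $(\bar q,\bar x)$ be a limit point of $(q,x)$. It is feasible for~\eqref{LP} by (b). By~\eqref{top}, $\ip bp-c^Tx=\sum_ec_ex_e(\lambda_e^2-1)\to0$, so $c^T\bar x=\ip b{p^*}$. By weak duality, both solutions are optimal. This proves (c).

For (d), let $p'\ne p^*$ be optimal for~\eqref{dual}, and let $D=\{e:A_e^Tp'\ne A_e^Tp^*\}$. This set is non-empty. Put $r=\max_{e\in D}\rho_e(p^*)$. For all $t$,
\[ 0=\ip b{p^*-p'}=\sum_{e\in D}\frac{x_e(t)}{c_e}\ip{A_e^Tp(t)}{A_e^T(p^*-p')} . \]
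Suppose that $\rho_e(p')\le r$ for all $e\in D$. Every $e\in D$ with $\rho_e(p^*)=r$ then has $\lambda_e(p')\le\lambda_e(p^*)$, so by~\eqref{ball} its inner product has a positive limit. By~\eqref{rates}, these terms dominate the sum, a contradiction. Thus $\max_{e\in D}\rho_e(p')>r$. Outside $D$, the vectors $\rho(p')$ and $\rho(p^*)$ agree. So the sorted vector of $p'$ is lexicographically larger. This completes the proof of Theorem~\ref{main}.

\section{The Proof of Theorem~\ref{sharp}}\label{Oscillations}

We first find a periodic potential drop under which the given edge pumps energy into an oscillation. Then we build an almost undamped oscillator from the other four edges that applies this drop to the bridge.

For a periodic function $u$, we write $\oint u$ for its integral over a period, $\av u$ for its mean, and $Iu$ for the primitive of $u-\av u$ that has mean zero.

\subsection{A Single Edge}

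Let $v$ be bounded, measurable, periodic, and not zero almost everywhere. The equation $T\dot s=\abs v^k-s$ has a unique periodic solution $s$, and it is positive. By monotonicity of $h$, there is a unique $c[v]>0$ with $\oint h(s/c[v]^k)\,dt=0$. Put
\[ Y[v](t)=\exp\int_0^th\bigl(s/c[v]^k\bigr),\qquad W[v]=\oint v^2\,dY[v]. \]
If an edge with response $h$, lag $T$, and length $c[v]$ is exposed to the drop $v$, then every positive multiple of $Y[v]$ is a periodic solution for its capacity. Note that $Y[\gamma v]=Y[v]$ for $\gamma>0$.

For a fixed period, bounded almost everywhere convergence of $v$ implies uniform convergence of $s$. It therefore implies convergence of $c[v]$, uniform convergence of $Y[v]$ and its derivative, and convergence of $W[v]$.

\begin{lemma}\label{active}
Under assumption (i) or (ii) of Theorem~\ref{sharp}, there is a function $\ell(t)=\ell_0+\sum_{i=1}^N\ell_i\sin(i\omega t)$ with $W[\ell]<0$.
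\end{lemma}

\begin{proof}
(i) Since $Th(\infty)>1$, we can fix $K>1$ with
\[ G:=\exp\Bigl(T\int_1^K\frac{h(s)}s\,ds\Bigr)>2K . \]
Let $v^2$ take the values $K,\,0,\,\frac12,\,0$ in four consecutive phases of lengths $a,\ T\ln K,\ a',\ T\ln K$. In each phase, $s\in[0,K]$ approaches the value of $v^2$ exponentially. Hence
\[ \oint h(s)\,dt=h(K)\,a+h(\tfrac12)\,a'+o(a+a') \]
as $a,a'\to\infty$. By the intermediate value theorem, we can let $a$ and $a'$ tend to infinity so that this integral vanishes. Then $c[v]=1$.

Let $Y_1,\dots,Y_4$ be the values of $Y[v]$ at the beginnings of the phases. Then
\[ W[v]=K(Y_2-Y_1)+\tfrac12(Y_4-Y_3). \]
In the second phase, with time measured from its start, $s$ tends to $Ke^{-t/T}$. So $Y_3/Y_2\to G$. Also $Y_4/Y_3\to0$. Therefore $\limsup W[v]/Y_2\le K-G/2<0$, and we fix $a$ and $a'$ with $W[v]<0$.

Put the origin of time in the middle of the first phase. Then $v^2$ is even, and we can choose the signs of $v$ so that $v$ is odd. A Fej\'er mean of $v$ of sufficiently high order is the required $\ell$.

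(ii) Let $\phi$ be positive, continuous, and $2\pi$-periodic with $\av\phi^k=1$. Let $v(t)=\phi(\omega t)$, and let $\vartheta=1/(\omega T)\to0$. In the time $\tau=\omega t$, we have $\av s=1$ and
\[ s=1+\vartheta I(\phi^k-s)=1+\vartheta I(\phi^k)+O(\vartheta^2). \]
The number $c[v]^k$ lies in the range of $s$, so it is $1+O(\vartheta)$. Since $h(s/c[v]^k)$ has mean zero, it equals $h'(1)\,\vartheta\,I(\phi^k)+o(\vartheta)$. Also $Y[v]\to1$. Thus
\[ \omega\,W[v]=h'(1)\,\vartheta\,B(\phi^2,\phi^k)+o(\vartheta),\qquad\text{where } B(u,u')=\int_0^{2\pi}u\,Iu'\,d\tau . \]
The form $B$ is antisymmetric and vanishes on constants. For $u=\sin\tau+\sin2\tau$, one computes $B(u^2,u)=-3\pi/4$. Expanding in $\mu$ gives
\[ B\bigl((1+\mu u)^2,(1+\mu u)^k\bigr)=k(2-k)\,B(u^2,u)\,\mu^3+O(\mu^4). \]
As $k\ne2$, this is negative for a small $\mu$ of suitable sign. Take $\phi$ proportional to $1+\mu u$, take $\omega$ large, and let $\ell=v$.
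\end{proof}

A change of the time unit multiplies all responses by one factor and divides all lags by the same factor. So we may assume $\omega=1$, and undo the change at the end.

\subsection{The Wheatstone Network}

The graph has a source, a sink, and two inner nodes. Edges $1$ and $2$ lead from the source to the first and second inner node. Edges $3$ and $4$ lead from these nodes to the sink. The bridge $0$ leads from the first inner node to the second. One unit of current flows from source to sink.

Let $y_e=x_e/c_e$ be the conductance of edge $e$ and $v_e$ its potential drop. For a small parameter $\varepsilon$, we write
\[ y_e=\tfrac12\exp(\varepsilon w_e),\quad v_e^k=1+k\varepsilon\xi_e\quad(1\le e\le4),\qquad v_0=\varepsilon\xi_0 . \]
At $\varepsilon=0$, we have $v_1=\dots=v_4=1$ and $v_0=0$ for every $y_0$. So the $\xi_e$ are analytic functions of $(w,y_0,\varepsilon)$ for bounded $w$ and for $y_0$ and $\varepsilon$ near zero.

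At $\varepsilon=0$, Kirchhoff's laws read as follows, with $j_e=w_e+\xi_e$:
\[ j_1+j_2=0,\qquad j_1-j_2=j_3-j_4+4y_0\xi_0,\qquad \xi_0=\xi_2-\xi_1=\xi_3-\xi_4 . \]
They give
\begin{equation}\label{linear}
\xi_0=\frac{w_1-w_2-w_3+w_4}{2+4y_0},\qquad\xi_{1,2}=-\frac{w_1+w_2}2\mp\frac{\xi_0}2\qquad(\varepsilon=0).
\end{equation}

For the moment, $y_0$ is a prescribed element of the space $\mathcal C$ of continuous $2\pi$-periodic functions. We look for $w_1,\dots,w_4,\eta_1,\eta_2\in\mathcal C$ and $\alpha,\nu\in\R$ such that
\begin{equation}\label{system}
\begin{gathered}
\eta_e=I(\xi_e-\nu\eta_e),\quad w_e=m_e+\alpha\,IH_e(\eta_e)\quad(e=1,2),\qquad w_e=\varepsilon I\xi_e\quad(e=3,4),\\
\av\bigl((\eta_1+\eta_2)\cos t\bigr)=1,\qquad\av\bigl((\eta_1+\eta_2)\sin t\bigr)=0 .
\end{gathered}
\end{equation}
The number $1/\nu$ will be the lag of edges $1$ and $2$. Treating the damping $\nu$ as an unknown is a standard device from Hopf bifurcation theory.

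We now choose the constants $m_e$ and the functions $H_e$. For a small $\gamma\ge0$, put
\begin{equation}\label{base}
w_{1,2}=\sin t\pm\gamma\ell,\quad\eta_{1,2}=\cos t\mp\tfrac\gamma2I\ell,\quad w_3=w_4=0,\quad\alpha=1,\quad\nu=0,
\end{equation}
and $m_{1,2}=\pm\gamma\ell_0$. Both $\dot\ell$ and $I\ell$ are polynomials in $\cos t$. So for $e=1,2$, the functions $\dot w_e$ and $\eta_e$ are polynomials in $\cos t$, and these polynomials tend to the identity as $\gamma\to0$. Hence $\dot w_e=H_e(\eta_e)$ for a smooth function $H_e$ on $[-\frac32,\frac32]$ that tends to the identity in $C^1$. In particular, $H_e'>0$. By~\eqref{linear}, \eqref{base} solves~\eqref{system} for $y_0=0$ and $\varepsilon=0$, and it has $\xi_0=\gamma\ell$.

\begin{lemma}\label{IFT}
Fix a sufficiently small $\gamma>0$. For $(y_0,\varepsilon)$ near $(0,0)$ in $\mathcal C\times\R$, the system~\eqref{system} has a solution that is a Lipschitz function of $(y_0,\varepsilon)$ and equals~\eqref{base} at $(0,0)$.
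\end{lemma}

\begin{proof}
By the implicit function theorem, it suffices to show that the linearization with respect to the unknowns is invertible. It depends continuously on $\gamma$, so we may take $\gamma=0$. It is a compact perturbation of the identity of $\mathcal C^6\times\R^2$, so we only need to check that its kernel is trivial.

We mark the components of a kernel element by hats. All its functions have mean zero, and $\hat w_3=\hat w_4=0$. The differences of the components $1$ and $2$ satisfy $\hat\eta'=-\hat w/2$ and $\hat w'=\hat\eta$. This system has no non-zero $2\pi$-periodic solution. The averages of the components $1$ and $2$ satisfy $\hat\eta'=-\hat w-\hat\nu\cos t$ and $\hat w'=\hat\eta+\hat\alpha\cos t$. Hence
\[ \hat\eta''+\hat\eta=\hat\nu\sin t-\hat\alpha\cos t . \]
Periodicity forces $\hat\nu=\hat\alpha=0$. The last line of~\eqref{system} then gives $\hat\eta=0$, and so $\hat w=0$.
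\end{proof}

\subsection{The Periodic Solution}

Let $Y^*=Y[\ell]$. Integration by parts gives $2\oint Y^*\ell\dot\ell=-W[\ell]>0$. Choose a closed ball $\mathcal B\subset\mathcal C$ around $Y^*$ that consists of positive functions and on which $\oint Y\ell\dot\ell$ is bounded below by a positive constant. We apply Lemma~\ref{IFT} with $y_0=\beta Y$, where $Y\in\mathcal B$ and $\beta>0$ is small.

We first show that $\nu$ is positive. Let $\varepsilon=0$, so that $w_3=w_4=0$, and put $u=w_1-w_2$. For $e=1,2$, the system~\eqref{system} gives $\oint\xi_e\dot w_e=\alpha\nu\oint\eta_eH_e(\eta_e)$. We add these two identities and use~\eqref{linear} and $\oint u\dot u=0$:
\[ \alpha\nu\sum_{e=1,2}\oint\eta_eH_e(\eta_e)=-\frac12\oint\frac{u\dot u}{2+4y_0}=\oint\frac{y_0\,u\dot u}{2+4y_0}=\beta\Bigl(2\gamma^2\oint Y\ell\dot\ell+o(1)\Bigr). \]
The last step holds uniformly on $\mathcal B$ as $\beta\to0$, because $u\to2\gamma\ell$ in $C^1$. The integrals on the left are bounded. They are positive, since $H_e$ is strictly increasing and $\eta_e\ne0$ has mean zero. So for every small fixed $\beta$, there is a $\nu_0>0$ with $\nu\ge2\nu_0$ on $\mathcal B$. By Lipschitz dependence, $\nu\ge\nu_0$ for all $Y\in\mathcal B$ and all sufficiently small $\varepsilon>0$.

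Next we make the bridge obey its own law. For small $\beta$ and $\varepsilon$, the function $\xi_0$ is uniformly close to $\gamma\ell$. So $Y\mapsto Y[\xi_0]$ maps $\mathcal B$ continuously into itself. The functions in its image are uniformly Lipschitz. By Schauder's theorem, the map has a fixed point $Y$. We turn the corresponding solution of~\eqref{system} into a solution of~\eqref{LD}, with $x_e=c_ey_e$.

\begin{compactitem}
\item The bridge gets length $c_0=\varepsilon\,c[\xi_0]=c[v_0]$. Since $y_0=\beta Y[v_0]$, it satisfies~\eqref{LD} with response $h$ and lag $T$.
\item For $e=3,4$, we have $\dot y_e/y_e=(\varepsilon/k)(v_e^k-\av v_e^k)$. Take $T_e=0$, $c_e^k=\av v_e^k$, and $h_e(\sigma)=(\varepsilon c_e^k/k)(\sigma-1)$.
\item For $e=1,2$, take $T_e=1/\nu$. The function $s_e=\av v_e^k+k\varepsilon\nu\eta_e$ is positive and satisfies $T_e\dot s_e=v_e^k-s_e$. The rate
\[ \dot y_e/y_e=\varepsilon\alpha\bigl(H_e(\eta_e)-\av H_e(\eta_e)\bigr) \]
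is a strictly increasing function of $s_e$. It has size $O(\varepsilon)$ and changes sign. Let $c_e^k$ be its zero, and put $\sigma_e=s_e/c_e^k$. This defines $h_e$ on the range of $\sigma_e$. Extend it to a response with $h_e(\infty)-h_e(0)=O(\varepsilon)$. Then $T_e(h_e(\infty)-h_e(0))=O(\varepsilon/\nu_0)$, which is at most $\zeta$ for small $\varepsilon$.
\end{compactitem}

The solution is positive and periodic. The capacity $x_0$ is not constant, because $\oint Y\ell\dot\ell>0$. Hence $\lambda_0$ is not identically $1$, and $\abs{q_0}-x_0\not\to0$.

Finally, let $A$ be the incidence matrix without the row of the sink, and let $b'$ be non-degenerate. Replacing $b$ by $b+\varepsilon^2b'$ affects neither the analyticity of the $\xi_e$ nor~\eqref{linear}, so the construction goes through unchanged. A subspace spanned by two columns of $A$ contains $b+\varepsilon^2b'$ for at most one $\varepsilon>0$. So this right-hand side is non-degenerate for all small $\varepsilon>0$. This completes the proof of Theorem~\ref{sharp}.

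\section{Open Problems}\label{Open}

For degenerate $b$, our results leave a gap between~\eqref{W} and~\eqref{S}. Under~\eqref{W} alone, Theorem~\ref{main} gives $\abs{q_e}-x_e\to0$, but not optimality. Which responses and lags in this range guarantee that the shortest path is found?

If~\eqref{LP} has several optima, we show convergence of $x(t)$ only to the optimal set. Does it converge to a single point?

Can the periodic solutions of Theorem~\ref{sharp} be made attracting? Do they also exist when all edges have the same response and the same lag?

Our argument gives the asymptotic decay rates, but no bound on the time needed to approach the optimum. How does that time depend on the lags near the threshold?

\end{document}
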